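# BIPASS with bounded jumps: atomic weights, a power law and the Josephus recurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the all-small game BIPASS of Larsson and Nowakowski, a stone may jump any number of opposing stones. We study normal play when Left may jump at most $p$ stones and Right at most $q$, where $2\le q\le p\le\infty$. We give a rule that assigns a charge $0$ or $\pm1$ to each cell of the Ferrers diagram of a position. If $p=q$ or $p=\infty$, the atomic weight of every position is its total charge. For other bounds this holds outside an explicit exceptional family, on which the error is at most 2. For all these $p,q$ we find the winner of every strip of $b$ black stones followed by $w$ white stones. For finite $p$ the winner changes at $b\sim\kappa w^{p/q}$, for some $\kappa=\kappa(p,q)>0$. For $p=\infty$ and finite $q$ the threshold is exponential in $w$, and is given exactly by the recurrence of the Josephus problem.

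## 1. Introduction

The amoebae of BIPASS [LN] never get tired. A black one crawls rightwards over as many white neighbors as it likes, and a white one does the same leftwards. Suppose instead that each tribe has limited stamina. How much is it worth to belong to the fitter tribe?

The game BIPASS$(p,q)$ is played on strips of black ($\bullet$) and white ($\circ$) stones.

- Left moves a black stone rightwards past a block of between 1 and $p$ white stones immediately to its right.
- Right moves a white stone leftwards past a block of between 1 and $q$ black stones immediately to its left.

A player who cannot move loses. We call $p$ and $q$ the *reaches*. The original game has $p=q=\infty$. Since the players can be interchanged we take $p\ge q$, and we assume throughout that $q\ge2$.

**Example 1.** In the original game Left wins $\bullet^b\circ^{10}$, regardless of who starts, exactly when $1\le b\le 9$. If Right's reach is reduced to 2, she does so exactly when $1\le b\le511$. If her own reach is then reduced to 3, the range becomes $1\le b\le30$.

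**Example 2.** In the original game, no single strip on which a move is possible is a second-player win [LN]. In BIPASS$(2,2)$, the strip $\bullet\bullet\bullet\circ\circ\circ$ is one.

Both examples follow from Theorem 4 below.

We use the Ferrers diagram encoding from [LN]. Number the black stones from the left and the white stones from the right. The cell $(i,j)$, in row $i$ from the top and column $j$ from the left, is present if black stone $j$ lies to the left of white stone $i$. Left then removes between 1 and $p$ cells from the bottom of a column, and Right removes between 1 and $q$ cells from the end of a row. What remains must be a Ferrers diagram. The strip $\bullet^b\circ^w$ is the rectangle with $w$ rows and $b$ columns.

Here is a heuristic for the power law. Left wants few columns, and Right wants few rows. Left needs about $w/p$ moves to clear a column, so each of her moves lowers $\log b$ by about $p/(bw)$. Each Right move lowers $\log w$ by about $q/(bw)$. The race should therefore be even when $(\log b)/p\approx(\log w)/q$.

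### 1.1 Context and concepts

We use the standard theory of [WW, S]. The outcomes are L (Left wins), R (Right wins), N (the first player wins) and P (the second player wins), and $\equiv$ denotes equality of values. Both players can move in every non-empty diagram, so the game is all-small and each position has an atomic weight, $\operatorname{aw}$.

Larsson and Nowakowski [LN] proved that, for $p=q=\infty$, the atomic weight is the number $\Delta$ of rows minus columns. They repeatedly use the fact that a *unit-bypass*, a move improving $\Delta$, must be answered by another one. We adopt this idea, and our *gains* generalize their unit-bypasses. With finite reaches, one must first find out which quantity is to be improved. Moreover, there are large positions in which neither player can improve it.

The closest other work is by Dargad and Larsson [DL]. They find the canonical forms and atomic weights of the one-heap subtraction game in which each player has an upper bound on the number of tokens removed. A single column of our game is their game with bounds $p$ and 1. Hashimoto [H] proves that atomic weights are integers in PARTIZAN SERIAL NIM, and our Lemma 10 is a statement of the same kind.

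The recurrence $D\mapsto\lceil qD/(q-1)\rceil$ comes from the Josephus problem [GKP, Section 3.3]. Its asymptotics are due to Odlyzko and Wilf [OW], whose rescaling argument we adapt in Section 7. The Josephus problem is also known to be related to the impartial game MAXIMUM NIM [TMM]. We know of no earlier study of BIPASS with bounded jumps.

The paper is organized as follows.

- Section 2 defines the charges and states the results.
- Section 3 describes how moves change the total charge.
- Section 4 shows that all atomic weights are integers.
- Section 5 treats equal reaches, and diagrams that avoid certain cells called knots.
- Section 6 completes the main theorem and solves all rectangles.
- Section 7 locates the threshold.

## 2. Atomic weight and excess

We use the following standard facts, together with their mirror images for Right.

**Theorem 1** ([WW, Chapter 8], [S, Section II.7]). *The atomic weight of an all-small game $g$ depends only on its value. It is additive, with $\operatorname{aw}(\ast n)=0$ and $\operatorname{aw}(\uparrow)=1$. If $\operatorname{aw}(g)\ge1$, then Left wins $g$ moving first. If $\operatorname{aw}(g)\ge2$, then $g>0$.*

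We also recall that $\uparrow+\ast n>0$ for $n\ne1$.

Let $\rho_i=1$ if $p$ divides $i-1$, and $\rho_i=0$ otherwise. Let $\gamma_j=1$ if $q$ divides $j-1$, and $\gamma_j=0$ otherwise. By convention $\infty$ divides only 0, and $\lceil n/\infty\rceil=\min(n,1)$. Thus
$$\rho_1+\dots+\rho_i=\lceil i/p\rceil,\qquad \gamma_1+\dots+\gamma_j=\lceil j/q\rceil .$$
For a cell $x$, let $[x]$ be the rectangular diagram whose lower right corner is $x$.

**Definition 1 (Colors, charges and excess).** Let $x=(i,j)$, and suppose that the other cells of $[x]$ have been given colors and charges. Let $e(x)$ be their total charge. Put $\beta(x)=1$ if $p>q$ and there is a knot $(i',j')$ with $i'<i$ and $j'<j$, and put $\beta(x)=0$ otherwise. Set
$$\sigma(x)=2\bigl(e(x)+\beta(x)\bigr)+\gamma_j-\rho_i .$$

- If $\sigma(x)>0$, then $x$ is *blue* and has charge $\gamma_j$.
- If $\sigma(x)<0$, then $x$ is *red* and has charge $-\rho_i$.
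- If $\sigma(x)=0$, then $x$ is *green* and has charge $\beta(x)\gamma_j$.

A *knot* is a green cell $(i,j)\neq(1,1)$ with $\rho_i=\gamma_j=1$. The *excess* $E(\lambda)$ of a diagram $\lambda$ is the total charge of its cells.

Colors and charges depend only on $p$ and $q$, and not on the position being played. A green cell has $\gamma_j=\rho_i$ and $e(x)=-\beta(x)$, and its charge is 0 unless it is a knot. If $p=\infty$ there are no knots, since the first row is red apart from $(1,1)$.

```
g - - - - - - - - - -
+ g r r r r r r r r r
+ b + g r r r r r r r
+ b + b + b K - - - -
+ b + b + b + b + g r
```

*Figure 1. The first cells for $(p,q)=(3,2)$. Blue cells of charge 1 are marked `+`, and red cells of charge $-1$ are marked `-`. Uncharged cells are marked by their color, and `K` is a knot.*

Call a diagram *exceptional* if $p>q$ and it contains a knot but not the cell immediately to the right of that knot. There are no exceptional diagrams if $p=q$ or $p=\infty$.

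**Theorem 2.** *Let $2\le q\le p\le\infty$. Every diagram $\lambda$ has integer atomic weight. If $\lambda$ is not exceptional, then*
$$\operatorname{aw}(\lambda)=E(\lambda).$$
*If $\lambda$ is exceptional, then $E(\lambda)-2\le\operatorname{aw}(\lambda)\le E(\lambda)$.*

Example 3 in Section 6 shows that equality can fail for exceptional diagrams. By additivity, the theorem gives the atomic weight of any sum of non-exceptional strips, even if each strip has its own reaches.

If $p=q$, transposition reverses all signs in Definition 1. The diagonal is then green, and by Lemma 6 the cells below it are blue and the cells above it are red. This gives a closed formula, whose case $k=\infty$ is the main theorem of [LN].

**Corollary 3.** *Let $p=q=k\ge2$. A diagram with row lengths $\lambda_i$ and column heights $\lambda'_j$ has atomic weight*
$$\sum_i\left\lceil\frac{\min(\lambda_i,\,i-1)}{k}\right\rceil-\sum_j\left\lceil\frac{\min(\lambda'_j,\,j-1)}{k}\right\rceil .$$

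The colors have a direct meaning.

**Theorem 4.** *Let $2\le q\le p\le\infty$ and $b,w\ge1$. The strip $\bullet^b\circ^w$ is an L-position if the cell $(w,b)$ is blue, an R-position if it is red, a P-position if it is a knot, and an N-position if it is any other green cell.*

Let $c_w$ be the number of non-red cells in row $w$. By Theorem 4 and Lemma 6, Left wins $\bullet^b\circ^w$ for $1\le b<c_w$, and Right wins for $b>c_w$.

| $(p,q)$ | $c_1,\dots,c_{10}$ |
|---|---|
| $(k,k)$ | 1, 2, 3, 4, 5, 6, 7, 8, 9, 10 |
| $(3,2)$ | 1, 2, 4, 7, 10, 13, 17, 21, 25, 30 |
| $(\infty,3)$ | 1, 2, 3, 5, 8, 12, 18, 27, 41, 62 |
| $(\infty,2)$ | 1, 2, 4, 8, 16, 32, 64, 128, 256, 512 |

*Table 1. Some thresholds.*

**Theorem 5.** *Let $2\le q\le p\le\infty$, with $q$ finite. There is a constant $K=K(p,q)>0$ such that*
$$c_w=K\prod_{i=1}^{w-1}\left(1-\frac1{q\lceil i/p\rceil}\right)^{-1}+O(1).$$
*If $p$ is finite, then $c_w\sim\kappa w^{p/q}$ for some $\kappa>0$. If $p=\infty$, then every cell $(w,c_w)$ is green, and*
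$$c_1=1,\qquad c_{w+1}=\left\lceil\frac{q\,c_w}{q-1}\right\rceil .$$

## 3. More on the excess

We first show that a staircase separates the blue cells from the red cells.

**Lemma 6.**

(i) *In a column, every cell below a non-red cell is blue. In a row, every cell to the right of a non-blue cell is red.*

(ii) *Let $x=(i,j)$ and $f(x)=e(x)+\beta(x)$.*

- *If $x$ is blue and $j\ge2$, then either $f(x)\ge1$, or $f(x)=0$, $\gamma_j=1$, $\rho_i=0$ and all cells above $x$ are red.*
- *If $x$ is red and $i\ge2$, then either $f(x)\le-1$, or $f(x)=0$, $\gamma_j=0$, $\rho_i=1$ and all cells to the left of $x$ are blue.*

*Proof.* Non-red cells have $f\ge0$, and non-blue cells have $f\le0$. By the definition, $(1,1)$ is green, the rest of the first column is blue, and the rest of the first row is red. Let $i,j\ge2$, and assume (i) for the other cells of $[x]$.

Suppose that some cell above $x$ is not red. By induction $y=(i-1,j)$ is not red. Hence the cells to the left of $y$ are blue, and so are the cells to the left of $x$. Since $\beta(x)\ge\beta(y)$,
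$$f(x)\ge f(y)+\operatorname{charge}(y)+\lceil (j-1)/q\rceil\ge1 ,$$
and $x$ is blue.

Suppose that some cell to the left of $x$ is not blue. Then $y=(i,j-1)$ is not blue. Hence the cells above $y$ are red, and so are the cells above $x$. In particular there is no knot above $y$, so $\beta(x)=\beta(y)$ and
$$f(x)=f(y)+\operatorname{charge}(y)-\lceil (i-1)/p\rceil .$$
The charge of $y$ is positive only if $y$ is a knot preceded by another knot, and then $i\ge2p+1$. So $f(x)\le-1$ in all cases, and $x$ is red.

This proves (i). The two bounds on $f(x)$, together with the definition of $\sigma$, give (ii). ∎

Consequently, all other cells weakly southwest of a non-red cell are blue, and all other cells weakly northeast of a non-blue cell are red. The green cells therefore form a chain that increases strictly in both coordinates. It begins with $(1,1)$ and $(2,2)$. We may thus speak of the *last* green cell, or the last knot, of a diagram.

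**Lemma 7.** *No cell $(i,i)$ is red. Every knot $z=(d,c)$ has $E([z])=0$, and if $p>q$ then $(d+1,c+1)$ is blue.*

*Proof.* Suppose that no diagonal cell before $(i,i)$ is red. For $t<s\le i$ the cell $(s,t)$ is blue, so the charges of $(s,t)$ and $(t,s)$ add up to at least $\gamma_t-\rho_t$. Summing, and using $q\le p$, we get
$$e(i,i)\ge\lceil (i-1)/q\rceil-\lceil (i-1)/p\rceil\ge0 .$$
Hence also $e(i,i)+\gamma_i-\rho_i\ge\lceil i/q\rceil-\lceil i/p\rceil\ge0$. Adding the two inequalities gives $\sigma(i,i)\ge0$.

A knot therefore has $c\ge d$, and $E([z])=e(z)+\beta(z)=0$. The cell $x=(d+1,c+1)$ has $e(x)=\lceil c/q\rceil-\lceil d/p\rceil\ge0$. If $p>q$, then $\beta(x)=1$, so $x$ is blue. ∎

**Definition 2 (Gain).** A *gain* is a Left move that raises the excess by 1, or a Right move that lowers it by 1.

**Lemma 8.** *Let $\lambda$ be non-empty. Let $x=(i,j)$ be the bottom cell of its last column, and let $y$ be the last cell of its last row.*

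(a) *A Left move raises $E$ by at most 1, and a Right move lowers $E$ by at most 1. No gain removes a knot of charge 0.*

(b) *Left has a gain in the last column, unless $x$ is blue, $(1,1)$ or a knot. Right has a gain in the last row, unless $y$ is red, $(1,1)$ or a knot of charge 0.*

(c) *If $x$ is not red, then $E(\lambda)\ge E([x])$, with equality only if $\lambda=[x]$. If $y$ is not blue, then $E(\lambda)\le E([y])$, with equality only if $\lambda=[y]$.*

(d) *If $x$ is blue, then $E([x])\ge1-\beta(x)$. If also $j\ge2$, Left has a move in the last column to excess at least $1-\beta(x)$. When $\gamma_j=0$, removing $x$ alone is such a move.*

(e) *If $y$ is red, then $E([y])\le-1-\beta(y)$. If also $y$ is not in the first row, Right has a move in the last row to excess at most $-1-\beta(y)$. When that row has $\rho=0$, removing $y$ alone is such a move.*

*Proof.* (a) Negative charges occur only in rows with $\rho=1$, and a Left move meets at most one such row. If the move removes a knot, that row is the row of the knot. The argument for Right is the same.

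(b) In the remaining cases the cells above $x$ are red, and $x$ is either red or uncharged with $\rho_i=0$. Left removes cells up to and including the first one of charge $-1$, which takes at most $p$ cells. Right argues likewise, and if $y$ is a knot of charge 1 he simply removes it.

(c) The cells of $\lambda\setminus[x]$ are blue, and each of their rows starts with a cell of charge 1. The second claim is symmetric.

(d) The first claim follows from $\sigma(x)>0$. If $f(x)\ge1$, removing $x$ leaves excess at least $e(x)\ge1-\beta(x)$. Otherwise Lemma 6(ii) gives $\gamma_j=1$ and $\rho_i=0$. Left can then remove $x$ and the red cells above it, up to and including the first one of charge $-1$. This leaves $E$ unchanged. The proof of (e) is the same. ∎

## 4. Atomic weight theory

For an all-small game $g$ that has options, all of integer atomic weight, write
$$A=\max\operatorname{aw}(g^L),\qquad B=\min\operatorname{aw}(g^R).$$
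Comparison with the far star $\bigstar$ means comparison with $\ast N$ for all sufficiently large $N$. We need the following case of the atomic weight calculus, in which $\{A-2\mid B+2\}$ is an integer.

**Theorem 9** ([WW, Chapter 8], [S, Section II.7]). *If $A-B\le2$, then $\operatorname{aw}(g)$ equals $B+1$, $A-1$ or $0$, according as $g$ is greater than, less than or confused with $\bigstar$. Moreover, for every all-small $g$, we have $g>\bigstar$ if and only if $\operatorname{aw}(g)\ge1$, and $g<\bigstar$ if and only if $\operatorname{aw}(g)\le-1$.*

**Lemma 10.** *Every diagram has integer atomic weight. For non-empty $\lambda$:*

(i) *$A-1\le\operatorname{aw}(\lambda)\le B+1$.*

(ii) *If $\operatorname{aw}(\lambda)\ge1$, then $\operatorname{aw}(\lambda)=B+1$. If $\operatorname{aw}(\lambda)\le-1$, then $\operatorname{aw}(\lambda)=A-1$.*

(iii) *If $B\ge0$ and Left wins $\lambda+\ast n$ moving first for every $n\ge0$, then $\operatorname{aw}(\lambda)=B+1$. The mirror statement holds for Right.*

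*Proof.* We use induction. Take options $\lambda^L$ and $\lambda^R$. The diagram $\mu=\lambda^L\cap\lambda^R$ arises from $\lambda^L$ by at most one Right move, and from $\lambda^R$ by at most one Left move. By (i) for the options,
$$\operatorname{aw}(\lambda^L)\le\operatorname{aw}(\mu)+1\le\operatorname{aw}(\lambda^R)+2 .$$
So $A-B\le2$, and Theorem 9 gives integrality and (ii).

For (iii), let Right start in $\lambda+\ast N$ with $N$ large. A move in the heap loses by hypothesis. A move to $\lambda^R+\ast N$ loses because $\operatorname{aw}(\lambda^R)\ge0$, so that $\lambda^R\not\le\ast N$. Hence $\lambda>\bigstar$.

Part (i) is clear unless $\lambda$ is confused with $\bigstar$. If $A\ge2$, then $B\ge0$ and the hypothesis of (iii) holds by Theorem 1, so $\lambda>\bigstar$. Thus in the confused case $A\le1$, and similarly $B\ge-1$, as required. ∎

## 5. Equal reaches, and diagrams without knots

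Call a diagram *plain* if $p=q$ or if it contains no knot. All cells of a plain diagram have $\beta=0$, and the arguments of this section apply equally with the players interchanged. A non-empty plain diagram is *open* if its last green cell is neither $(1,1)$ nor a knot.

We use two observations.

**(O1)** In a non-empty plain diagram Left has a gain in the last column, unless $E\ge1$, or the diagram is a single cell, or it is $[z]$ for a knot $z$. This follows from Lemma 8(b)–(d).

**(O2)** A Right gain that leaves excess 0 cannot remove $(2,2)$. Indeed, the only positive charge in row 2 is at $(2,1)$. Such a move would leave a single row of at least two cells, which has negative excess.

For a knot $z=(d,c)$ and $0\le h\le d$, let $M_h$ be $[z]$ together with one extra row and one extra column, each of $h$ cells.

**Proposition 11.** *Let $\lambda$ be plain.*

(i) *$\operatorname{aw}(\lambda)=E(\lambda)$.*

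(ii) *If $\lambda$ is open and $E(\lambda)=0$, then $\lambda+\ast n$ is an N-position for every $n\ge0$.*

(iii) *If $\lambda=[z]$ for a knot $z$, then $\lambda\equiv0$.*

*Proof.* We prove the three parts together, by induction on the number of cells. The empty diagram is trivial. Whenever a knot is present we have $p=q=k<\infty$, and the knots are the cells $(d,d)$ with $d=k+1,2k+1,\dots$.

**Part (iii).** Every option of $[z]$ is open and has excess 0, so it is an N-position.

**Part (i).** If both players have a gain, then $A=E+1$ and $B=E-1$, and Lemma 10(i) applies. A single cell is $\ast$, and $[z]$ is covered by (iii).

By (O1) and symmetry, we may now assume that Left has no gain and that $E\ge1$. Then Right has a gain, by the mirror image of (O1), so $B=E-1\ge0$. By Lemma 10(iii), it suffices to show that Left wins every $\lambda+\ast n$ moving first.

Suppose that $\lambda$ is one column. With two cells it is $\uparrow$. With three cells it has the Left options $\ast$ and $\uparrow$. With more cells it has a Left option of atomic weight at least 2. Left wins in each case.

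Otherwise let $x=(i,j)$ be the bottom cell of the last column, so $j\ge2$. It suffices to find a Left option $\mu$ such that either $E(\mu)\ge2$, or $E(\mu)=1$ and every Right gain from $\mu$ leaves an open diagram. In the second case Right's gains lose by (ii), and his other moves in $\mu+\ast n$ leave atomic weight at least 1.

*Case 1: $\lambda$ has no knot.* Then $x$ is blue. Take $\mu$ from Lemma 8(d). It contains $(2,2)$, because $\gamma_2=0$. Now apply (O2).

*Case 2: $\lambda$ has a knot.* Then $i\ge j\ge k+1$. If $i=j$, then $x$ is a knot, and Left removes it. If $(i,j)=(k+2,k+1)$, she removes $x$ and the knot above it. In both cases $E(\mu)\ge1$, and $\mu$ contains $(j,j-1)$ but not $(j,j)$. After any Right move the last green cell is therefore $(j-1,j-1)$, and the diagram is open. In the remaining cases she removes $x$ alone, and
$$E(\mu)\ge e(x)=(i-j-1)\lceil j/k\rceil+\lceil (j-1)/k\rceil\ge2 .$$

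**Part (ii).** By symmetry, let Left start. If she gains from excess 0, then Right must answer with a gain, by (i) and Theorem 1. We say that Left *forces* when she repeatedly gains in the last column and receives these answers. By (O1), she can continue until the diagram is a single cell or $[z]$ for a knot $z$.

*Case 1: $\lambda$ has no knot.* Left forces until two columns remain. The cell $(2,2)$ survives by (O2). By Lemma 8(c),(d), the diagram is now the $2\times2$ square. Removing one cell gives $\{\uparrow\mid\downarrow\}\equiv\ast$, and removing two gives $\uparrow$. Left wins by the first move if $n=1$, and by the second otherwise.

*Case 2: $\lambda$ has last knot $z=(d,d)$.* Gains never remove $z$, so all of Right's gains are made below row $d$. If $n\ge1$, Left forces until $[z]+\ast n$ is reached, and then removes the heap. So let $n=0$.

Any $M_h$ that Left moves to satisfies $M_h\ge0$. Indeed, she mirrors Right's moves in the extra row and column. If he removes $z$, he leaves an open diagram of excess at least 0, which she wins moving first.

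Since $\lambda$ is open, it contains $(d+1,d+1)$. Left forces until $d+1$ columns remain. If $(d+1,d+1)$ is still present, the diagram is a square, by Lemma 8(c),(d). She removes its corner and reaches $M_d$.

Otherwise Right has removed that cell by a gain. Let $h$ be the current height of column $d+1$, and $m$ the current length of row $d+1$. For $t\ge1$, let $\bar t\in\{1,\dots,k\}$ be the residue of $t$ modulo $k$. Right's removal of $(d+1,d+1)$ left $d+1-k\le m\le d-1$, so $\bar m\ge2$. A later gain in this row changes its length from $ak+\bar m$ to a number between $(a-1)k+\bar m$ and $ak$. Hence $\bar m$ never decreases while the row is non-empty.

On each of Left's turns, the rows below $[z]$ have total charge $\lceil h/k\rceil$. At present $h=d$, so $\bar h=1<\bar m$. Row $d+1$ has charge at most $(d-1)/k<\lceil h/k\rceil$, so row $d+2$ is non-empty.

As long as row $d+2$ is non-empty we have $h>k$, and Left plays the gain that makes $\bar h=\bar m-1$. This removes at most $k$ cells, because $\bar h<\bar m$ beforehand. The inequality $\bar h<\bar m$ still holds after Right's answer.

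Eventually an answer empties row $d+2$. That answer does not change $m$, so now $\lceil h/k\rceil=\lceil m/k\rceil$ and $\bar h=\bar m-1$. Thus $m=h+1$. Left removes the last cell of row $d+1$ and reaches $M_h$. ∎

**Corollary 12.** *If $\lambda$ contains $(2,2)$ and no knot, then for every $n\ge 0$ the game $\lambda+\ast n$ has outcome L, N or R according as $E(\lambda)$ is positive, zero or negative.*

*Proof.* By Proposition 11 and symmetry, only the case $E=1$ with Right starting needs comment. His gains lose by (O2) and Proposition 11(ii). His other moves leave atomic weight at least 1. ∎

## 6. The main theorem

It remains to treat diagrams that are not plain. In this section $q<p<\infty$, and we call a diagram *knotted* if it contains a knot.

The first knot $z_1$ has charge 0, and every later knot has charge 1. Every option of $[z_1]$ has excess 0 and is an N-position by Corollary 12. Hence $[z_1]\equiv0$. We will see that Left's longer reach lets her win an evenly matched race towards this P-position. This is the reason for the term $\beta$ in Definition 1.

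Let $\lambda$ be knotted, with last knot $z=(d,c)$. Let $h$ be the number of its cells in column $c+1$ and rows $1,\dots,d$. Call $\lambda$ *guarded* if
$$h\in\{p+1,\,2p+1,\,\dots,\,d\}.$$
A knotted diagram that is not exceptional has $h=d$, so it is guarded. We need two more observations.

**(O3)** If $z=z_1$, a move that removes $z$ leaves a diagram containing $(2,2)$ and no knot. If $z\ne z_1$, it leaves a guarded diagram, because the cell to the right of the previous knot lies in neither row $d$ nor column $c$.

**(O4)** A Right move from a guarded diagram that keeps $z$ either leaves it guarded or raises $E$. Indeed, to change $h$ he must remove $(h,c+1)$, which has charge $-1$, and all the cells he then removes are red.

**Proposition 13.** *Let $\lambda$ be knotted.*

(a) *Left wins moving first if $E(\lambda)\ge1$, or if $\lambda$ is guarded and $E(\lambda)\ge-1$.*

(b) *We have $\lambda\ge0$ if $E(\lambda)\ge2$, or if $\lambda$ is guarded and $E(\lambda)\ge0$, or if $\lambda=M_m$ with $0\le m\le q$.*

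*Proof.* We prove both parts by induction on the number of cells. Two kinds of Right move lose.

- A move that leaves excess at least 1 loses, by (a) or Proposition 11.
- A move that removes $z$ from a diagram of excess at least 0 loses. By (O3) and Lemma 8(a), it leaves either a guarded diagram of excess at least $-1$, or a diagram of excess at least 0 to which Corollary 12 applies.

**Part (b).** If $E\ge2$, every Right move is of the first kind. If $\lambda$ is guarded and $E\ge0$, then by (O4) a move of neither kind leaves a guarded diagram of excess at least $-1$, and (a) applies. Finally $E(M_m)=0$, and Left mirrors any move in its extra row or column. This is legal since $q\le p$.

**Part (a).** Let $x=(i,j)$ be the bottom cell of the last column.

*Case 1: $j=c$.* Then $\lambda$ is not guarded, so $E\ge1$ and there is a row below $[z]$. If $i\ge d+2$, Left removes $x$. At least two such rows remain, so the excess is at least 2, and (b) applies. Otherwise she removes $z$ and the cell below it, if there is one. The excess is then at least $e(z)+1=1-\beta(z)$. She wins by (O3), together with Corollary 12 or (b).

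*Case 2: $j>c$ and $x$ is blue.* Then $i>d$, so $\beta(x)=1$ and $h=d$. The move of Lemma 8(d) leaves excess at least 0. It keeps $h=d$, because $\gamma_{c+1}=0$. Now (b) applies.

*Case 3: $j>c$ and $x$ is not blue.* Since $x$ is not a knot, Left has a gain in the last column. If $E\ge1$, it wins by (b). So assume that $\lambda$ is guarded and $E\in\{-1,0\}$.

If $j>c+1$, the gain leaves a guarded diagram and wins by (b). If $j=c+1$, the last column has height exactly $h$, by Lemma 7. If moreover $h>p+1$, then removing $p$ cells is a gain that leaves a guarded diagram, and again it wins.

There remains the case $j=c+1$ and $h=p+1$. The last column has charge $-2$, so the rows below $[z]$ have total charge $E+2$.

If $E=-1$, there is exactly one such row, of some length $m\le q$. Left cuts the last column to height $m$ and reaches $M_m$.

If $E=0$, she cuts it to height $p$, leaving excess 1. Right must answer with a gain that keeps $z$. This leaves exactly one row below $[z]$, of some length $m\le q<p$. Left cuts the column to height $m$ and reaches $M_m$. ∎

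We now prove the main theorem. By Theorem 1 and integrality, $\lambda\ge0$ implies $\operatorname{aw}(\lambda)\ge0$, and a win for Left moving first implies $\operatorname{aw}(\lambda)\ge-1$. Also, if $\lambda>0$, then Left wins every $\lambda+\ast n$ moving first, by removing the heap when $n\ge1$.

**Proof of Theorem 2.** Integrality is Lemma 10, and plain diagrams are covered by Proposition 11. For knotted $\lambda$, with $E=E(\lambda)$, we prove by induction that
$$E-2\le\operatorname{aw}(\lambda)\le E,\qquad\text{and that }\operatorname{aw}(\lambda)=E\text{ if $\lambda$ is guarded.}$$

*The upper bound.* If Right has a gain, then $\operatorname{aw}(\lambda)\le B+1\le E$. The case $\lambda=[z_1]$ is already known. Otherwise the last cell $y$ of the last row is red or equal to $z_1$, by Lemma 8(b). It suffices to show that $\operatorname{aw}(\lambda)\le-1$, since then $\operatorname{aw}(\lambda)=A-1\le E$.

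If $\beta(y)=1$, Lemma 8(e) gives $B\le-2$, and we are done.

If $\beta(y)=0$, then $y$ lies in the row of $z_1$. So $\lambda$ consists of $[z_1]$ and at least one further column, and these columns are red. Hence $E\le-1$ and $A\le0$. If $y$ is at least two cells to the right of $z_1$, removing $y$ shows that $B\le-2$. Otherwise Right can remove $z_1$ and the cell to its right, if there is one. This leaves negative excess, so by Corollary 12 it wins every $\lambda+\ast n$. Lemma 10(iii) now gives $\operatorname{aw}(\lambda)=A-1\le-1$.

*The lower bound for guarded $\lambda$.* For $E=0$ and $E=-1$, it follows from Proposition 13.

Let $E\ge1$, so that $\lambda>0$. By (O3) and (O4), each Right option is plain, or guarded, or has excess at least $E+1$. By induction $B\ge E-1\ge0$, and Lemma 10(iii) gives $\operatorname{aw}(\lambda)=B+1\ge E$.

Let $E\le-2$. The bottom cell of the last column is not blue, by Lemma 8(c),(d). As in Case 3 above, Left has a gain that leaves a guarded diagram, unless the last column is column $c+1$ and has height $p+1$. Such a gain gives $\operatorname{aw}(\lambda)\ge A-1\ge E$. In the remaining case $E=-2$, and there are no rows below $[z]$. Two Left moves then reach $[z]\ge0$, so $\operatorname{aw}(\lambda)\ge-2$ by Lemma 10(i).

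*The lower bound for unguarded $\lambda$.* If Left has a gain, then $\operatorname{aw}(\lambda)\ge A-1\ge E-2$. Otherwise $\lambda$ has exactly $c$ columns, since Case 2 above implies that $\lambda$ is guarded, and Case 3 provides a gain. Thus $E\ge0$, with equality only for $\lambda=[z]=M_0$. For $E\le2$ the bound follows from Proposition 13. For $E\ge3$ we have $\lambda>0$ and $B\ge E-3\ge0$, so $\operatorname{aw}(\lambda)=B+1\ge E-2$. ∎

**Proof of Theorem 4.** Let $x=(w,b)$.

Suppose first that $[x]$ is plain. Then $E([x])$ is positive, zero or negative according as $x$ is blue, green or red. A single column is $\ast$, or $\uparrow$, or has atomic weight at least 2, and single rows are symmetric. Other rectangles without knots are covered by Corollary 12. If $p=q$ and $[x]$ contains a knot, then squares are covered by Proposition 11(ii),(iii), and all other such rectangles have $|E|\ge2$.

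Now let $p>q$, and let $[x]$ be knotted.

- If $x$ is blue, then either it lies in the column of the last knot and $E\ge2$, or $[x]$ is guarded and $E\ge0$. Proposition 13 gives $[x]>0$.
- If $x$ is red, then $E\le-2$. This is Lemma 8(e) when $\beta(x)=1$. Otherwise $x$ lies in the row of $z_1$, and $E\le-\lceil w/p\rceil\le-2$. Theorems 1 and 2 give $[x]<0$.
- If $x$ is green but not a knot, then $[x]$ is guarded and $E=-1$. Left wins moving first by Proposition 13, and Right does so by Theorems 1 and 2.
- If $x$ is a knot other than $z_1$, then $[x]=M_0\ge0$. Every Left option has excess $-1$, so Right wins it moving first. Hence $[x]\equiv0$. The case $x=z_1$ was treated above. ∎

**Example 3.** Exceptional diagrams cannot be included in the equality of Theorem 2. Let $(p,q)=(6,2)$. Definition 1 gives
$$c_1,\dots,c_{13}=1,\,2,\,4,\,8,\,16,\,32,\,63,\,84,\,112,\,150,\,200,\,266,\,355,$$
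with knots $z_1=(7,63)$ and $z=(13,355)$. Let $\lambda$ be $[z]$ with the cell $(14,1)$ added, so that $E(\lambda)=1$. We claim that Left loses $\lambda+\ast$ moving first, whence $\operatorname{aw}(\lambda)\le0$.

If she takes the star or the added cell, Right takes the other one, leaving $[z]\equiv0$. Otherwise she removes $z$ and leaves excess 0. By Lemma 8, Right has a gain in every knotted diagram of excess 0 other than $[z_1]$. Since $\operatorname{aw}\le E$, Left must answer each gain with a gain, and no gain removes $z_1$. So Right eventually has the move in $[z_1]+\ast$, and takes the star.

## 7. The threshold

**Proof of Theorem 5.** Put $m_i=\lceil i/p\rceil$.

Each $c_i$ is finite, by induction on $i$. If row $i+1$ were entirely blue, then $e(i+1,j)$ would tend to $-\infty$: each column beyond $c_i$ contributes $-m_i\le-1$ in the first $i$ rows, while row $i+1$ contributes only $\lceil (j-1)/q\rceil$ in total. Lemmas 6 and 7 give $c_{i+1}\ge c_i\ge i$.

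Let $g_i=E([(i,c_i)])$. Since $(i,c_i)$ is not red, $g_i\ge-1$. Since the next cell is red, $g_i-\lceil (i-1)/p\rceil=e(i,c_i+1)\le0$. Hence $|g_i|\le m_i$. Adding the red columns and then the new row, we get
$$g_{i+1}=g_i-m_i(c_{i+1}-c_i)+c_{i+1}/q+O(1).$$

Put $u_i=c_i+g_i/m_i$, so that $|u_i-c_i|\le1$. Since $m_{i+1}-m_i\in\{0,1\}$, we have $|g_{i+1}/m_i-g_{i+1}/m_{i+1}|\le1/m_i$. Dividing the recurrence by $m_i$ therefore gives
$$\Bigl(1-\frac1{qm_i}\Bigr)u_{i+1}=u_i+O(1/m_i).$$
Let $P_w=\prod_{i<w}\bigl(1-1/(qm_i)\bigr)$. Multiplying by $P_i$, we get
$$P_{i+1}u_{i+1}-P_iu_i=O(P_i/m_i)=O(P_i-P_{i+1}).$$
The error terms telescope. Hence $P_wu_w$ converges to a limit $K$, and $P_wu_w=K+O(P_w)$. Thus $c_w=K/P_w+O(1)$, and $K>0$ because $c_w\ge w$.

If $p$ is finite, then
$$\log\Bigl(1-\frac1{qm_i}\Bigr)=-\frac{p}{qi}+O(i^{-2}).$$
So $w^{p/q}P_w$ has a positive limit, and $c_w\sim\kappa w^{p/q}$.

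Finally let $p=\infty$, and assume that $(i,c_i)$ is green, so that $g_i=0$. Let $j>c_i$, and suppose that the cells to the left of $(i+1,j)$ are blue. Then
$$e(i+1,j)=c_i-j+\lceil (j-1)/q\rceil .$$
Since $\rho_{i+1}=0$ and $\beta=0$, this cell is blue exactly when $e+\gamma_j\ge1$, that is, when $j-\lceil j/q\rceil<c_i$. Now $j-\lceil j/q\rceil=\lfloor j(q-1)/q\rfloor$ first reaches $c_i$ at $j=\lceil qc_i/(q-1)\rceil$. It has just increased at this $j$, so $\gamma_j=0$ and $e=0$. The cell is green, which proves the recurrence. ∎

## 8. Further reflections

In the original game all charges lie in the first row and the first column. With finite reaches the interior of the diagram also costs moves, and the staircase of Lemma 6 decides which player pays for each cell. The exponent of that staircase depends only on the ratio of the reaches. So even reach 101 against reach 100 makes $c_w/w$ tend to infinity.

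For exceptional diagrams we have determined the atomic weight only to within 2.

**Problem 1.** Find the atomic weights of the exceptional diagrams. For which finite $p>q\ge2$ are there infinitely many knots?

Our proofs use that both players can remove two cells at once. When $q=1$, all of Right's moves are also available to Left, and the analysis above does not apply.

**Problem 2.** Find the atomic weights of BIPASS$(p,1)$ for $p\ge2$.
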